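# The Riesz Rate by Integration by Parts: What Does the Proof Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a Riesz energy limit the separation of Gaussian sources observed in several environments? Bi et al. (2026) showed that, for every $n$ and $d$, an orthogonal estimator has worst-case squared-angle risk at least $cE_j/(n+E_j)$ for source $j$, where $c$ depends on a bound on the variances. We derive this theorem from one integration by parts and the Cauchy–Schwarz inequality. The argument gives the bound $E_j/(n+12E_j)$, needs no bound on the variances, and has the optimal leading constant. It treats the per-source, average and maximal losses, labelled estimators and coinciding signatures together. We also give a short proof of their matching upper bound, with the same estimator, threshold and first-order coefficient, for known and for estimated whitening.

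## 1 Introduction

A mixture of Gaussian sources can be unmixed when the source variances change differently across environments (Flury, 1984; Pham & Cardoso, 2001). Bi et al. (2026) quantified the cost in growing dimension. Write $p_j(k)$ for the variance of source $j$ in environment $k$, and $\pi_k$ for the fraction of the sample taken there. Their rate is expressed through

$$
S_{ij}=\sum_{k=1}^K\pi_k\frac{(p_i(k)-p_j(k))^2}{p_i(k)\,p_j(k)},\qquad E_j=\sum_{i\ne j}S_{ij}^{-1}. \tag{1}
$$

Their main theorem is a minimax lower bound of order $E_j/(n+E_j)$. Its proof applies Assouad's lemma to products of $d-1$ planar rotations. These rotations do not commute, so they are ordered by $S_{ij}$, and their interactions are controlled by a quasi-triangle inequality. Further arguments decode the signs from an unlabelled estimate, cover the case $S_{ij}=0$, and pass to the average loss.

**This paper.** The rotations never have to be composed. Haar measure is invariant under each of them, so each plane can be treated separately under the same prior. The plane $(i,j)$ forces an error along the $i$-th true direction, and Pythagoras' theorem adds these errors. A cutoff in the test function picks out the relevant column of the estimate.

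**Contributions.**

1. **One identity gives the lower bound (Section 3.1).** We prove Theorem 1 of Bi et al. in its full form (their Theorem B.1), with a universal constant. The lower bound uses no testing lemma, divergence bound or cited information inequality.
2. **One symmetry gives the upper bound (Section 3.2).** We prove their Theorem 2 in its full form (their Theorem C.1). A sign change and the Gaussian Poincaré inequality replace the second-order expansion and its moment computations.

**Relation to prior work.** Integrating by parts against a prior is the method of van Trees (1968); see also Gill & Levit (1995). The closest earlier work is that of Wahl (2022, 2023), who developed it on the orthogonal group. The use of the uniform prior with infinitesimal planar rotations is due to Wahl (2023), whose Corollary 2 yields the labelled case up to constants. That proof averages the estimator over the group using convexity of the loss, takes a limit of $\chi^2$-divergences, and optimises weights on the planes. It does not directly cover the closest-direction loss, which is smaller than the labelled loss and is not convex. Our contribution is a test function that handles this loss and makes those three steps unnecessary.

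For the upper bound, the estimator and its reduction to source coordinates are those of Bi et al. Scaling the noise by the population eigenvalues comes from relative perturbation theory (Jirak & Wahl, 2018). Treating a spectral remainder as a Lipschitz function of Gaussian data follows Koltchinskii & Lounici (2016). Table 1 compares our proofs with the original ones.

*Table 1. Ingredients of the proofs.*

| | Bi et al. (2026) | Here |
|---|---|---|
| sum over planes | ordered hypercube; Kullback–Leibler, Pinsker and Assouad bounds | integration by parts, Cauchy–Schwarz |
| unlabelled columns | reduction to a Hamming loss | a cutoff |
| average loss; $E_j=\infty$ | two further arguments | immediate |
| lower bound | $\frac{3}{4096B^4}\frac{E_j}{n+E_j}$ | $\frac{E_j}{n+12E_j}$ |
| pencil remainder | moments of second-order terms | one derivative, Poincaré's inequality |
| estimated whitening | five further classes of terms | same proof |

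## 2 Setting and signatures

**Model.** Let $d\ge2$. The sample $X$ consists of independent vectors $x_t=As_t$, $t\le n$. Observation $t$ belongs to a known environment $k_t$, and environment $k$ contains $\pi_kn$ observations. The sources satisfy $s_t\sim N(0,\Lambda_{k_t})$, where $\Lambda_k=\operatorname{diag}(p_1(k),\dots,p_d(k))\succ0$. The vector $p_j$ is the *signature* of source $j$. *Known whitening* means that $A=Q\in\mathrm O(d)$, with columns $q_1,\dots,q_d$.

**Scope.** The lower bound holds for any positive variances and any environment sizes. For the upper bound we keep the assumptions of Bi et al.:

$$
\pi_k=1/K,\qquad \tfrac1K\textstyle\sum_kp_a(k)=1,\qquad p_a(k)\in[1/B,B]. \tag{2}
$$

**Loss.** With known whitening, an estimator returns a nonempty list of orthonormal vectors $\hat q_a$. It may be randomised and may use the signatures. The losses are

$$
\rho_j=1-\max_a\langle\hat q_a,q_j\rangle^2,\qquad \ell_{\rm A}^2=\frac1d\sum_j\rho_j,\qquad \ell_{\rm M}^2=\max_j\rho_j .
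$$

An estimator in $\mathrm O(d)$ is a list of length $d$. A *labelled* estimator gives a separate list of length one for each source.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\operatorname{sym}M=(M+M^\top)/2$, and $S_{\rm nn}(j)=\min_{i\ne j}S_{ij}$.

## 3 The Riesz rate

### 3.1 A lower bound under one prior

**Theorem 1 (Riesz rate).** *For all $n$, $d$ and $j$, every estimator satisfies*

$$
\sup_{Q\in\mathrm O(d)}\mathbb E\rho_j\ \ge\ \frac{E_j}{n+12E_j}\ \ge\ \frac1{12}\cdot\frac{E_j}{n+E_j}.
$$

*Both bounds equal $1/12$ when $E_j=\infty$. Their averages over $j$ bound the worst-case risk for $\ell_{\rm A}^2$, and their maxima bound it for $\ell_{\rm M}^2$. (Full statement: Theorem A.1.)*

The idea is visible for a single vector $\hat q$ with coordinates $u_b=\langle\hat q,q_b\rangle$. Turning $q_j$ towards $q_i$ changes $u_iu_j$ at rate $u_i^2-u_j^2$, which is near $-1$ for an accurate estimator. Under the Haar prior, the mean of this derivative is minus the covariance of $u_iu_j$ with the score. The score has variance $nS_{ij}$, so $\mathbb Eu_i^2$ must be at least about $1/(nS_{ij})$. For a list, we replace the factor $u_j$ by a function that vanishes when $u_j^2\le1/2$, and sum over the list. Only the closest vector can then contribute.

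### 3.2 Attainment by a sign symmetry

Assume (2) and known signatures. The quadratic pencil of Bi et al. divides each environment into parts of equal size $m$.

- **(a) Known whitening.** There are parts $1,2$, with $m=n/(2K)$. Put $\hat C=I$.
- **(b) Estimated whitening.** The mixing $A$ is any invertible matrix. There are parts $0,1,2$, with $m=n/(3K)$, and $\hat C$ is the pooled sample covariance of part $0$.

Sample covariances are uncentred. Let $\hat\Sigma_k^{(l)}$ be that of the vectors $\hat C^{-1/2}x_t$ in part $l$ of environment $k$. Take a unit eigenvector $\hat q$ for the smallest eigenvalue of

$$
\hat H=\sum_kp_j(k)^{-2}\operatorname{sym}\big[(\hat\Sigma_k^{(1)}-p_j(k)I)(\hat\Sigma_k^{(2)}-p_j(k)I)\big],
$$

and return $\hat b=\hat C^{-1/2}\hat q$. The loss is $\rho_j=1-z_j^2/\|z\|^2$ with $z=A^\top\hat b$. In case (a) this is the labelled loss.

**Theorem 2 (Attainment; simplified).** *Let $\gamma=K(d+6\log n)/(nS_{\rm nn}(j))$. There are $c,C>0$, depending only on $B$, such that $\gamma\le c$ implies $\mathbb E\rho_j\le CE_j/n$ in both cases. (Full statement, with the first-order coefficients: Theorem B.1.)*

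Operator-norm bounds alone would charge every direction at the smallest gap. To obtain the sum $E_j$, we bound the nonlinear part of the error one coordinate at a time. Each coordinate has a small Lipschitz constant, which controls its variance. It also changes sign with source $j$, which removes its mean.

**Corollary 1 (Minimax rate).** *If $\gamma\le c$, the labelled minimax risk for source $j$ is of order $E_j/n$ in both cases, with constants depending only on $B$.*

Indeed, $E_j\le d/S_{\rm nn}(j)\le\gamma n$. Restricting to orthogonal mixings, Theorem 1 gives the lower bound $(1+12\gamma)^{-1}E_j/n$.

## 4 Discussion

**The constant.** As $n\to\infty$, the lower bound is $(1-o(1))E_j/n$. In case (a), Theorem B.1 gives the upper bound $(\kappa_B+o(1))E_j/n$, and $\kappa_B\to1$ as $B\to1$. The numerator in Theorem 1 therefore cannot be multiplied by any universal constant above one. We have not optimised the number $12$.

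**Limitations.** The upper bound keeps the original sample threshold. We do not revisit the grid estimator for unknown signatures, the dimension law, or the conjecture of Bi et al. on Jacobi sweeps.

## References

- Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z., and Calhoun, V. D. Separation is a Riesz energy: How many environments does ICA need? arXiv:2611.06228, 2026.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Flury, B. Common principal components in $k$ groups. *J. Amer. Statist. Assoc.*, 79, 1984.
- Flury, B. Asymptotic theory for common principal component analysis. *Ann. Statist.*, 14, 1986.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- Jirak, M. and Wahl, M. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869, 2018.
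- Koltchinskii, V. and Lounici, K. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.*, 52, 2016. arXiv:1408.4643.
- Pham, D.-T. and Cardoso, J.-F. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 49, 2001.
- van Trees, H. L. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.
- Wahl, M. Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.*, 58, 2022. arXiv:2005.06869.
- Wahl, M. Van Trees inequality, group equivariance, and estimation of principal subspaces. In *Foundations of Modern Statistics*. Springer, 2023. Numbering as in arXiv:2107.08723.

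## Reader's guide

| Result | Proof | Standard facts used |
|---|---|---|
| Theorem 1, lower bound | Appendix A, Steps 1–3 | invariance of Haar measure |
| Theorem A.1(b), fixed $d$ | end of Appendix A | Hadamard's inequality, central limit theorem |
| Theorem 2, both cases | Appendix B, independent of Appendix A | (G1) and (G2), stated there |

## A Proof of Theorem 1

**Theorem A.1 (Theorem 1, full statement).** *Assume known whitening.*

*(a) (Lower bound.) If $Q$ is drawn from Haar measure on $\mathrm O(d)$, then for all $n$, $d$, $j$ and every estimator,*

$$
\bar\rho:=\mathbb E\rho_j\ \ge\ \frac{E_j}{n+12E_j}. \tag{3}
$$

*Consequently all the bounds of Theorem 1 hold, both for estimators in $\mathrm O(d)$ and for labelled estimators.*

*(b) (Attainment at fixed $d$.) Fix $d$, the proportions $\pi_k>0$ and pairwise distinct signatures. As $n\to\infty$, the maximum-likelihood estimator over $Q\in\mathrm O(d)$ and positive diagonal $\Lambda_k$ satisfies $n\rho_j\Rightarrow\sum_{i\ne j}S_{ij}^{-1}N_i^2$, with $N_i$ independent standard normal variables.*

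**Step 1: integration by parts.** Fix $j$. For $i\neq j$, let $Q_\theta$ be $Q$ with the columns $(q_j,q_i)$ replaced by

$$
(q_j\cos\theta+q_i\sin\theta,\ \ q_i\cos\theta-q_j\sin\theta).
$$

Write $\partial_i$ for the derivative at $\theta=0$ with the data and the estimate held fixed. Thus $\partial_iq_j=q_i$ and $\partial_iq_i=-q_j$.

Up to a constant factor, the sample has density $f_Q(X)=\exp\big(-\frac12\sum_{t,a}\langle q_a,x_t\rangle^2/p_a(k_t)\big)$. The score is therefore

$$
Z_{ij}=\partial_i\log f_Q(X)=\sum_t\Big(\frac1{p_i(k_t)}-\frac1{p_j(k_t)}\Big)s_{ti}s_{tj}.
$$

Its summands are independent and centred, so $\mathbb EZ_{ij}^2=nS_{ij}$.

Define a function on $[-1,1]$ and a test function by

$$
\phi(u)=\begin{cases}2u-1/u,&u^2>1/2,\\0,&u^2\le1/2,\end{cases}
\qquad
F_i(Q)=\sum_a\langle\hat q_a,q_i\rangle\,\phi(\langle\hat q_a,q_j\rangle).
$$

The function $\phi$ is continuous, $|\phi|\le1$, and $0\le\phi'\le4$ away from $u^2=1/2$.

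Fix the data and the estimate. By invariance of Haar measure, $\int F_i(Q_\theta)f_{Q_\theta}(X)\,dQ$ does not depend on $\theta$. The integrand is Lipschitz in $\theta$, uniformly in $Q$. It is differentiable at $0$ unless some $\langle\hat q_a,q_j\rangle^2$ equals $1/2$, which happens on a Haar-null set. By dominated convergence,

$$
\int(\partial_iF_i+F_iZ_{ij})f_Q(X)\,dQ=0.
$$

Since $F_i$ and $\partial_iF_i$ are bounded, we may integrate over the estimate given $X$, and then over $X$:

$$
\mathbb E[-\partial_iF_i]=\mathbb E[F_iZ_{ij}]. \tag{4}
$$

**Step 2: two pointwise bounds.** Almost surely,

$$
-\partial_iF_i\ge1-6\rho_j\quad\text{for every }i\ne j,\qquad\qquad\sum_{i\ne j}F_i^2\le\rho_j. \tag{5}
$$

If $\rho_j>1/2$, each $F_i$ vanishes near $Q$, and both bounds hold.

If $\rho_j<1/2$, only the closest vector $\hat q_a$ contributes to $F_i$ near $Q$, because the list is orthonormal. Put $u_b=\langle\hat q_a,q_b\rangle$. Then $u_j^2=1-\rho_j$, $\sum_{i\ne j}u_i^2=\rho_j$ and $F_i=u_i\phi(u_j)$. The second bound follows from $|\phi|\le1$, and the first from

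$$
-\partial_iF_i=u_j\phi(u_j)-u_i^2\phi'(u_j)\ge(1-2\rho_j)-4\rho_j .
$$

**Step 3: summing over planes.** By (4), (5) and Cauchy–Schwarz,

$$
1-6\bar\rho\le\big(nS_{ij}\,\mathbb EF_i^2\big)^{1/2}\qquad\text{for every }i\ne j.
$$

If $\bar\rho\ge1/6$, then (3) holds. Otherwise the left side is positive, so every $S_{ij}$ is positive, and

$$
\bar\rho\ \ge\ \sum_{i\ne j}\mathbb EF_i^2\ \ge\ (1-6\bar\rho)^2\frac{E_j}n\ \ge\ (1-12\bar\rho)\frac{E_j}n .
$$

Rearranging gives (3).

A supremum over $Q$ is at least the Haar average. The prior is the same for all sources, so averaging (3) over $j$ gives the bound for $\ell_{\rm A}^2$. The bound for $\ell_{\rm M}^2$ follows from $\ell_{\rm M}^2\ge\rho_j$. This proves part (a) and Theorem 1. $\square$

**Attainment (b).** This part is classical (Flury, 1986), and we include the usual argument for completeness. Rotating the data, take $Q=I$. Let $\hat\Sigma_k$ be the sample covariance of environment $k$. After maximising over the variances, the estimator $\hat Q$ minimises

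$$
U\longmapsto\sum_{k,a}\pi_k\log(U^\top\hat\Sigma_kU)_{aa}.
$$

This criterion converges in probability, uniformly on $\mathrm O(d)$, to its version with $\Lambda_k$ in place of $\hat\Sigma_k$. By Hadamard's inequality, the limit is minimal exactly when every $U^\top\Lambda_kU$ is diagonal. As the signatures are distinct, this means that $U$ is a signed permutation. After relabelling and changing signs, we thus have $\hat Q=e^\Xi$ with probability tending to one, where $\Xi$ is antisymmetric and $\Xi=o_P(1)$.

Put $M_k=\hat Q^\top\hat\Sigma_k\hat Q$. Stationarity in the plane $(a,b)$ reads

$$
\sum_k\pi_k\Big(\frac1{M_{k,bb}}-\frac1{M_{k,aa}}\Big)M_{k,ab}=0.
$$

Here $M_{k,aa}=p_a(k)+o_P(1)$ and $M_{k,ab}=\hat\Sigma_{k,ab}+(p_a(k)-p_b(k))\Xi_{ab}+o_P(\|\Xi\|)$. Substituting gives

$$
S_{ab}\Xi_{ab}=Z_{ab}/n+o_P(\|\Xi\|+n^{-1/2})\qquad(a\ne b).
$$

Hence $\Xi=O_P(n^{-1/2})$. The scores $Z_{ij}$, $i\ne j$, are uncorrelated, so by the central limit theorem the $\sqrt n\,\Xi_{ij}$ converge jointly to independent $N(0,S_{ij}^{-1})$ variables. Finally, $\rho_j=\sum_{i\ne j}\Xi_{ij}^2+O_P(n^{-3/2})$. $\square$

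## B Proof of Theorem 2

Fix $j$, and put $r_{ak}=p_a(k)/p_j(k)$ and $\lambda_a=\sum_k(r_{ak}-1)^2$. The first-order coefficients of Bi et al. are

$$
E_j^{\rm qp}=\sum_{a\ne j}\frac{K}{\lambda_a^2}\sum_k(r_{ak}-1)^2r_{ak},\qquad
E_j^{\rm wh}=\sum_{a\ne j}\frac{\big(\sum_k(r_{ak}-1)\big)^2}{\lambda_a^2}\cdot\frac1K\sum_kp_a(k)p_j(k).
$$

**Theorem B.1 (Theorem 2, full statement).** *Assume (2). Let $\sigma^2=E_j^{\rm qp}/n$ in case (a), and $\sigma^2=\frac3{2n}(E_j^{\rm qp}+2E_j^{\rm wh})$ in case (b). There are $c,C>0$, depending only on $B$, such that $\gamma\le c$ implies*

$$
\mathbb E\rho_j\le\sigma^2(1+C\sqrt\gamma)^2+n^{-2}.
$$

*Moreover, $E_j\le E_j^{\rm qp}\le\kappa_BE_j$ with $\kappa_B=\frac14(B^2+B^{-2})^2$, and $E_j^{\rm wh}\le B^4E_j$.*

We use two standard Gaussian facts.

- **(G1)** For $m\ge d$ and $t>0$, the singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Cor. 5.35).
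- **(G2)** A real $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. This is the Poincaré inequality (Boucheron et al., 2013, Thm. 3.20).

**Lemma 1 (Odd Lipschitz functions).** *Let $\xi$ be a standard Gaussian vector, let $\iota$ change the signs of a fixed set of coordinates, and let $\mathcal G$ be a nonempty closed set with $\iota\mathcal G=\mathcal G$. If $f:\mathcal G\to\mathbb R$ is $L$-Lipschitz and $f\circ\iota=-f$, then $\mathbb E[f(\xi)^2\mathbf 1_{\mathcal G}]\le L^2$.*

*Proof.* The function $g(x)=\inf_{y\in\mathcal G}(f(y)+L\|x-y\|)$ is an $L$-Lipschitz extension of $f$. So is $(g-g\circ\iota)/2$, which has mean zero. Apply (G2). $\square$

Below, $O(\cdot)$ bounds a Euclidean or operator norm with a constant depending only on $B$, and $c$ is sufficiently small.

**The coefficients.** We have $KS_{aj}=\sum_k(r_{ak}-1)^2/r_{ak}$ and $r_{ak}\in[B^{-2},B^2]$. Hence

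$$
\lambda_a\ge KS_{aj}/B^2,\qquad S_{aj}\le B^2,\qquad E_j\ge(d-1)/B^2. \tag{6}
$$

With the probability weights $\omega_k=(r_{ak}-1)^2/\lambda_a$, the $a$-th term of $E_j^{\rm qp}$ is $S_{aj}^{-1}(\sum_k\omega_kr_{ak})(\sum_k\omega_k/r_{ak})$. The product of the two sums is at least $1$ by Cauchy–Schwarz, and at most $\kappa_B$ by the arithmetic–geometric mean inequality. By Cauchy–Schwarz again, the $a$-th term of $E_j^{\rm wh}$ is at most $B^2K/\lambda_a\le B^4/S_{aj}$. This proves the last assertion of Theorem B.1. Together with (6), it shows that Theorem B.1 implies Theorem 2.

**Step 1: source coordinates.** Let $V_k^{(l)}$ be the sample covariance of the sources in part $l$ of environment $k$. Put $\Gamma=I$ in case (a) and $\Gamma=\frac1K\sum_kV_k^{(0)}$ in case (b), so that $\hat C=A\Gamma A^\top$. Define

$$
Y_{lk}=V_k^{(l)}/p_j(k)-\Gamma\quad(l=1,2),\qquad D_k=\Lambda_k/p_j(k)-I .
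$$

Stack these blocks over $k$ into $Kd\times d$ matrices $Y_1,Y_2,D$, and set

$$
W=I_K\otimes\Gamma^{-1},\qquad H=\operatorname{sym}(Y_1^\top WY_2).
$$

The matrix $M=\hat C^{-1/2}A$ satisfies $M\Gamma M^\top=I$, and hence $M^\top M=\Gamma^{-1}$ and $\hat H=MHM^\top$. Thus $z=A^\top\hat b=M^\top\hat q$ solves

$$
Hz=\mu\Gamma z,\qquad\mu=\min_{v\ne0}\frac{v^\top Hv}{v^\top\Gamma v}. \tag{7}
$$

Let $T$ be the $d\times(d-1)$ matrix with columns $\lambda_a^{-1/2}e_a$, $a\ne j$. Then $De_j=0$, and $U=DT$ has orthonormal columns.

**Step 2: the good event.** Put $\tau=(\sqrt d+\sqrt{6\log n})/\sqrt m$ and $\epsilon=\sqrt K\,\tau$. Since $\tau^2\le6\gamma S_{\rm nn}(j)$, (6) gives

$$
\tau=O(\sqrt\gamma),\qquad\epsilon\|T\|=O(\sqrt\gamma).
$$

In particular $\tau\le1$ and $m\ge d\ge2$.

Let $\mathcal V$ be the convex set of tuples of symmetric matrices satisfying $\|V_k^{(l)}-\Lambda_k\|\le3B\tau$ for all $k,l$. Let $\mathcal G$ be the event that the sample covariances lie in $\mathcal V$. Applying (G1) to the $n/m$ blocks gives $\mathbb P(\mathcal G^c)\le(n/m)\,2n^{-3}\le n^{-2}$.

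Everywhere on $\mathcal V$ we have $\Gamma=I+O(\tau)$, $W=I+O(\tau)$ and $Y_l=D+O(\epsilon)$. Therefore

$$
Y_lT=U+O(\sqrt\gamma),\qquad Y_le_j=O(\epsilon),\qquad G:=T^\top HT=I+O(\sqrt\gamma). \tag{8}
$$

Define $\psi=G^{-1}T^\top He_j$. By (8), $\psi=O(\epsilon)$.

**Step 3: reduction to $\psi$.** Work on $\mathcal G$. Testing (7) at $e_j$ gives $\mu\le O(\epsilon^2)$. Also

$$
4H=(Y_1+Y_2)^\top W(Y_1+Y_2)-(Y_1-Y_2)^\top W(Y_1-Y_2)\succeq-O(\epsilon^2)I .
$$

So $|\mu|=O(\epsilon^2)$ and $|\mu|\,\|T\|^2=O(\gamma)$.

Normalise $\|z\|=1$ and write $z=z_je_j+Ty$, so that $\rho_j=\|Ty\|^2$. Multiplying (7) by $TG^{-1}T^\top$ and using $T^\top e_j=0$ gives

$$
Ty=-z_jT\psi+\mu\,TG^{-1}T^\top\big[\Gamma Ty+z_j(\Gamma-I)e_j\big].
$$

Taking norms and absorbing the term $O(\gamma)\|Ty\|$,

$$
\sqrt{\rho_j}\le(1+O(\gamma))\|T\psi\|+O(\gamma)\|(\Gamma-I)e_j\|. \tag{9}
$$

**Step 4: one derivative.** Put $\psi_1=\frac12U^\top(Y_1+Y_2)e_j$ and $R=\psi-\psi_1$. We show that $R$ is $O(\sqrt\gamma)$-Lipschitz on $\mathcal V$ for the Frobenius norm of the tuple.

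Let a dot denote the derivative, at any point of $\mathcal V$, in a direction with $\sum_{k,l}\|\dot V_k^{(l)}\|_F^2=1$. Then $\dot\Gamma$ and $\dot W$ are $O(K^{-1/2})$, and $\dot Y_l=O(1)$. The vector $v=e_j-T\psi$ satisfies

$$
T^\top Hv=0,\qquad v=e_j+O(\sqrt\gamma),\qquad Y_lv=O(\epsilon).
$$

Differentiating the first identity gives $G\dot\psi=T^\top\dot Hv$. The right side is the average over $(l,l')\in\{(1,2),(2,1)\}$ of

$$
(Y_{l'}T)^\top W\dot Y_lv+(Y_{l'}T)^\top\dot W(Y_lv)+(\dot Y_{l'}T)^\top W(Y_lv).
$$

By (8), the first term is $U^\top\dot Y_le_j+O(\sqrt\gamma)$. The second is $O(\epsilon/\sqrt K)$ and the third is $O(\epsilon\|T\|)$, so both are $O(\sqrt\gamma)$. Since $G=I+O(\sqrt\gamma)$ and $\dot\psi_1=O(1)$, we obtain $\dot R=O(\sqrt\gamma)$. Convexity of $\mathcal V$ gives the Lipschitz bound.

**Step 5: the sign change.** Write $V_k^{(l)}=\Lambda_k^{1/2}\xi_{kl}\xi_{kl}^\top\Lambda_k^{1/2}/m$, where the $\xi_{kl}$ are independent $d\times m$ standard Gaussian matrices. On $\mathcal G$ each has norm $O(\sqrt m)$. Since

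$$
\|\xi\xi^\top-\eta\eta^\top\|_F\le(\|\xi\|+\|\eta\|)\|\xi-\eta\|_F,
$$

Step 4 shows that $R$ is an $O(\sqrt{\gamma/m})$-Lipschitz function of the Gaussian entries on $\mathcal G$.

Now change the sign of row $j$ in every $\xi_{kl}$. This conjugates $V_k^{(l)}$, $\Gamma$, $Y_{lk}$ and $H$ by $J=I-2e_je_j^\top$, and preserves $\mathcal G$. Because $JT=T$, $D_kJ=D_k$ and $Je_j=-e_j$, both $\psi$ and $\psi_1$ change sign. Lemma 1 therefore applies to each coordinate $R_a$. With (6),

$$
\mathbb E\big[\|TR\|^2\mathbf 1_{\mathcal G}\big]=\sum_{a\ne j}\frac{\mathbb E[R_a^2\mathbf 1_{\mathcal G}]}{\lambda_a}\le O\Big(\frac\gamma m\Big)\frac{B^2E_j}K=O\Big(\frac{\gamma E_j}n\Big). \tag{10}
$$

**Step 6: conclusion.** For $a\ne j$, the linear part is

$$
(T\psi_1)_a=\frac1{\lambda_a}\sum_k(r_{ak}-1)\Big(\frac{(V_k^{(1)}+V_k^{(2)})_{aj}}{2p_j(k)}-\Gamma_{aj}\Big).
$$

The entries $(V_k^{(l)})_{aj}$ are centred and independent over $k,l$, with variance $p_a(k)p_j(k)/m$. So $\mathbb E\|T\psi_1\|^2$ equals $E_j^{\rm qp}/(2Km)$, plus $E_j^{\rm wh}/(Km)$ in case (b). In both cases this is $\sigma^2$, and $\sigma^2\ge E_j/n$.

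Likewise, $\mathbb E\|(\Gamma-I)e_j\|^2\le(d+1)B^2/(Km)$, which is $O(E_j/n)$ by (6). Combining (9) and (10) by Minkowski's inequality,

$$
\big(\mathbb E[\rho_j\mathbf 1_{\mathcal G}]\big)^{1/2}\le\sigma\big(1+O(\sqrt\gamma)\big).
$$

Since $\rho_j\le1$, the event $\mathcal G^c$ contributes at most $n^{-2}$. $\square$
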